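# Cost-Plus Peer Prediction: Paying for Unverifiable Effort using Private Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer prediction rewards crowd workers for agreeing, but workers can agree without effort by using a task's ID, copying a language model, or talking to each other. Existing defenses require the requester to sample or elicit these cheap signals. We show that she needs no access to them if she privately discounts the prices of a few random workers. (1) In every equilibrium of our mechanism, under any information structure and any communication without side payments, the workers' total utility equals a chosen multiple of the effort cost incurred at the full price. Effortless collusion therefore earns exactly zero. (2) With three workers, one binary task and a large enough price, careful and truthful labeling at the full price maximizes total utility among all these equilibria. (3) For any labeling technology, the same mechanism induces effort approaching the most that any contract with full verification can induce. (4) With arbitrarily rare spot checks and bounded payments, a variant gives the requester nearly the first-best surplus in the equilibria that workers prefer.

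## 1 Introduction

A requester who buys labels from a crowd can seldom check them. Peer prediction replaces the missing ground truth with the answers of other workers (Prelec 2004; Miller, Resnick, and Zeckhauser 2005). Such mechanisms also have uninformative equilibria, so a standard goal is to make honest effort the equilibrium that workers like best (Dasgupta and Ghosh 2013; Shnayder et al. 2016).

Liu and Chen (2017) pursue this goal for a requester who knows neither the workers' accuracy nor their costs. She posts prices and observes only labels. Their paper records two difficulties. First, without cost reports they cannot estimate how much effort a price induces. Second, workers who answer according to the parity of a task's ID earn a high bonus for no effort. Liu and Chen respond by shuffling assignments and IDs, but the content of a task can serve the same purpose. Indeed, Gao, Wright, and Leyton-Brown (2016) prove that, for detail-free mechanisms that pay on reports alone, a suitable free signal makes the truthful equilibrium Pareto dominated.

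This paper shows that posted prices resolve both difficulties, provided they are random and private. A worker uses free information equally well at any positive price, whereas he buys costly information only when the price justifies it. The gap in performance between full-price and discounted workers therefore measures effort. With uniform discounts, the gap equals the cost of effort exactly. The requester can then reimburse a cost that she never observes, and add a margin.

Our contributions are as follows. (1) We convert any pairwise scoring rule into a mechanism in which, at every equilibrium, total worker utility is proportional to effort cost. This holds even if workers share answers or consult a mediator who knows the truth (Theorem 3). (2) We give a single-task, label-only rule under which honest effort is a best equilibrium for the workers, although the requester has no access to their shortcuts (Theorem 5). (3) For arbitrary label sets and technologies, this rule matches the maximal effort obtainable with full verification. It does so exactly in finite environments and in the limit otherwise (Theorem 6). (4) When the requester wants to balance quality against payment, any positive rate of spot checks suffices to approach the first best (Theorem 9).

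Section 1.1 reviews related work and Section 2 sets up the model. Section 3 analyzes all equilibria of the mechanism. Section 4 constructs equilibria with high effort, Section 5 treats the trade-off between quality and payment, and Section 6 concludes. The longer proofs are in the Appendix.

### 1.1 Related work

Costly effort was brought into peer prediction by Witkowski et al. (2013) and Dasgupta and Ghosh (2013). Liu and Chen (2017) learn the bonus level of the latter mechanism. Han et al. (2025) learn payments for myopic workers after a warm start with ground truth. These works do not protect against coordination on task features.

The closest work concerns cheap signals. Kong and Schoenebeck (2018) assume that experts also know the cheaper signals, elicit those as well, and pay conditional mutual information. Zhang et al. (2025) condition on a language model's answers that the requester holds. Yu and Zhang (2026) penalize similarity to the requester's own samples of the cheap sources. Their welfare guarantee is exact for workers who copy one source, and approximate for a richer class of strategies. Our requester neither lists, samples nor elicits the cheap sources, and our workers may communicate. The impossibility theorem of Gao, Wright, and Leyton-Brown does not apply because our payments also depend on privately announced prices.

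Several of our tools are classical. Lemma 2 is the envelope formula (Myerson 1981; Milgrom and Segal 2002). Caplin et al. (2020) recover a single decision maker's attention costs by scaling her incentives, and Babaioff, Kleinberg, and Slivkins (2010) estimate the envelope integral by random rescaling. Benchmarking agents against each other goes back to d'Aspremont and Gérard-Varet (1979) and Shleifer (1985). Secret randomization is used to motivate monitors by Rahman (2012) and Ichihashi, Li, and Zou (2026). What we add is a payment rule under which the cost measurement survives collusion, together with the equilibria that make it useful.

## 2 Problem Formulation

### 2.1 Formulation and settings

There are $N\ge3$ risk-neutral workers and a finite label set $L$. A task has a hidden state $\omega$, drawn with full support from a finite set $\Omega$. The state describes everything about the task, such as its correct answer, its ID, and how a language model tends to answer it.

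Given $\omega$, the workers' private signals and costs are independent and identically distributed across workers. A *plan* specifies what a worker examines and what he reports, contingent on everything he has seen. Worker $i$'s realized cost is $C_i\in[0,c_{\max}]$. We summarize a plan by a pair $(m,c)$, where $m(\omega)\in\mathbb R^L$ is the distribution of the reported label and $c$ is the expected cost.

The set $\mathcal A$ of these pairs is compact and convex, and it contains a plan with $c=0$. The environment is *finite* if $\mathcal A$ is a polytope, as it is when there are finitely many pure plans. Workers know the environment and the requester does not.

For $X,Y:\Omega\to\mathbb R^L$, let $\langle X,Y\rangle=\mathbb E_\omega[X(\omega)\cdot Y(\omega)]$. Then $\|m\|\le1$, and two workers using $m$ and $m'$ agree with probability $\langle m,m'\rangle$.

A requester who could observe $\omega$ could offer a *verified contract* $X$, which pays $X(\omega)_l$ for label $l$. A plan is *optimal for $X$* if it attains
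$$\Phi(X):=\max_{(m,c)\in\mathcal A}\ \langle m,X\rangle-c .$$

### 2.2 Reward mechanism

Fix a control rate $\rho\in(0,1/2]$ and a margin $\theta\in[-1,1]$. For $u\in[0,1]$ define
$$\tau(u)=\frac{\mathbf 1(u=1)}{1-\rho}-\frac{\mathbf 1(u<1)}{\rho},\qquad \lambda(u)=\Big(\frac1\rho-u\Big)\mathbf 1(u<1),\qquad w=\lambda-\theta\tau .$$
Let $\bar w=1-\rho/2$. Let $b$ be a bounded measurable *base score*, which scores one report against a reference worker's report and stake.

> **Mechanism 1** (`Cost_Plus`)
>
> 1. Draw independent *stakes* $u_1,\dots,u_N$. With probability $1-\rho$, set $u_i=1$ and call worker $i$ *regular*. Otherwise draw $u_i$ uniformly from $[0,1)$ and call him a *control*. Tell $u_i$ to worker $i$ only.
> 2. Collect the reports $r_1,\dots,r_N$, and let $b_{ik}=b(r_i,r_k,u_k)$.
> 3. Pay worker $i$ the amount $P_i=u_iS_i$, where
> $$S_i=\frac{1}{\bar w(N-1)(N-2)}\sum_{j\ne i}\ \sum_{k\ne i,j}w(u_j)\,(b_{ik}-b_{jk}).$$

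Note that $\mathbb E\,w(u_j)=\bar w$ and that the formula for $S_i$ does not contain $u_i$. Also, $w(u_i)w(u_j)(b_{ik}-b_{jk})$ is antisymmetric in $i$ and $j$. Hence, for all reports and stakes,
$$\sum_i w(u_i)S_i=0. \tag{1}$$

### 2.3 Worker model

Worker $i$ has utility $P_i-C_i$. In the *base game* he sees his stake and follows a plan on his own. We model collusion in the manner of communication equilibrium (Forges 1986).

**Definition 1.** An *extension* adds arbitrary free signals and messages to the base game, before or after effort, possibly through a mediator who knows $\omega$. There are two restrictions.

- Only worker $i$ observes $u_i$, and neither chance moves nor the available moves depend on it. He may claim any stake but cannot prove it.
- No money passes between workers.

An *equilibrium* is a strategy profile in which each worker's behavior is a best response at stake $1$ and at almost every other stake.

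The base game counts as an extension, and equilibria need not be symmetric. We write
$$W=\sum_i\mathbb E[P_i-C_i],\qquad \hat C_i=\mathbb E[C_i\mid u_i=1]$$
for the workers' *welfare* and for worker $i$'s expected cost when he is regular.

### 2.4 Data requester model

In Sections 3 and 4 the requester has no ground truth, and she wants to induce effort while paying little more than it costs. In Section 5 she maximizes the value of the labels minus her payments.

Payments can be negative, and workers agree to participate before seeing their stakes. A fixed base payment can make all payments nonnegative. It changes neither the equilibria nor their ranking, but it must be added to our bounds on her expenditure.

## 3 Game-theoretic analysis

**Lemma 2.** Consider a bounded set of pairs $(s,c)$ with $c\ge0$, containing a pair with $c=0$. Let $V(u)=\sup(us-c)$, and let $(s_u,c_u)$ denote a maximizer at $u\ge0$.

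(a) If such a maximizer is given for almost every $t\in[0,u]$, then $V(u)=\int_0^u s_t\,dt$.

(b) If $u<u'$, then $c_u\le c_{u'}$.

*Proof.* The function $V$ is convex and Lipschitz, and $V(0)=0$. Since $s_t$ is a subgradient at $t$, we have $V'(t)=s_t$ almost everywhere. This gives (a). Optimality at $u$ and at $u'$ gives
$$u(s_{u'}-s_u)\le c_{u'}-c_u\le u'(s_{u'}-s_u).$$
Hence $s_{u'}\ge s_u$, and (b) follows. ∎

**Theorem 3.** For every base score, every equilibrium of every extension of (`Cost_Plus`) satisfies
$$\hat C_i=\mathbb E[\tau(u_i)S_i],\qquad W=\theta\sum_i\hat C_i,\qquad \sum_i\mathbb E P_i\le(1+\theta)\sum_i\hat C_i .$$

*Proof.* Fix the strategies of all workers but $i$. Each way for $i$ to behave in the extension, including what he tells others about his stake, yields an expected score $s=\mathbb E S_i$ and an expected cost $c$. By Definition 1, and because $S_i$ does not contain $u_i$, the set of attainable pairs $(s,c)$ does not depend on his true stake. At stake $u$ he maximizes $us-c$, so Lemma 2 applies. It gives
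$$\hat C_i=s_1-V(1)=s_1-\int_0^1s_t\,dt=\mathbb E[\tau(u_i)S_i].$$
His expected utility is
$$(1-\rho)V(1)+\rho\int_0^1V(u)\,du=\int_0^1(1-\rho t)s_t\,dt=\mathbb E[\lambda(u_i)S_i].$$
Summing over $i$ and using $\lambda=w+\theta\tau$,
$$W=\mathbb E\sum_iw(u_i)S_i+\theta\sum_i\hat C_i. \tag{2}$$
The first term vanishes by (1). Finally, $\sum_i\mathbb EP_i=W+\sum_i\mathbb EC_i$, and $\mathbb EC_i\le\hat C_i$ by Lemma 2(b). ∎

The requester thus has an unbiased estimate of effort cost, whichever equilibrium is played. For $\theta>0$, welfare ranks the equilibria exactly by that cost, and every effortless equilibrium has $W=0$.

The proof does not use the symmetry of the workers. It also applies to a sequence of tasks, including strategies with threats and punishments, if each worker keeps one stake, scores are summed, and payments are disclosed at the end.

Both privacy of prices and the absence of side payments are needed. The next statement adapts the argument of Gao, Wright, and Leyton-Brown (2016).

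**Proposition 4.** Take any one-round mechanism without ground truth, and any equilibrium of its base game. A mediator can support an equilibrium with the same expected payments from the requester and no effort if either (a) everything the requester tells the workers is public, or (b) the mediator can move money between workers.

*Proof.* The mediator draws a fictitious task independently of the real one. If the others' reports depend only on the fictitious task, real effort is useless.

In case (a), the mediator simulates the equilibrium on this task and privately recommends each simulated report. A profitable way to alter a recommendation would have been a profitable way to alter the report in the original equilibrium.

In case (b), each worker examines the fictitious task as he would a real one. The mediator charges him the fictitious cost, and after the reports it passes this money to the next worker in a cycle. Each worker faces his original decision problem plus a receipt that he cannot influence. ∎

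## 4 Eliciting Effort from Labels Alone

### 4.1 Challenges

Theorem 3 ranks equilibria but does not produce one with effort. Rewarding plain agreement can fail to do so. If a shortcut predicts a careful worker's label better than another careful worker does, everyone prefers the shortcut at every price.

We use the controls a second time. A worker gains by agreeing with regular workers and loses by agreeing with controls. Controls with small stakes imitate the regular workers as well as their shortcuts allow. The reward therefore concentrates on the part of a careful answer that shortcuts cannot imitate.

### 4.2 Mechanism

> **Mechanism 2** (`CP_Label`)
>
> Run (`Cost_Plus`) with $\theta>0$, reports in $L$, a price level $B>0$, and
> $$b_{ik}=B\,\tau(u_k)\,\mathbf 1(r_i=r_k).$$

In the base game, $u_j$ is independent of $b_{ik}$ for $j\ne i,k$, and worker $i$ cannot affect $b_{jk}$. So for any base score,
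$$\mathbb ES_i=\frac1{N-1}\sum_{k\ne i}\mathbb E\,b_{ik}-\text{const}, \tag{3}$$
where the constant does not depend on $i$'s behavior. It follows that a common strategy $u\mapsto(m_u,c_u)$ is an equilibrium of (`CP_Label`) exactly when $(m_u,c_u)$ is optimal for $uX$, at $u=1$ and at almost every $u<1$, where
$$X=B\Big(m_1-\int_0^1m_u\,du\Big). \tag{4}$$

### 4.3 Equilibrium analysis: workers' side

Let $L=\{-1,+1\}$, and consider the following *shortcut model*. Everyone sees a common feature $z=z(\omega)$ for free, such as the ID or a shared language model's answer. Each worker also sees his own costs, which are independent of $\omega$. He then consults one source.

- *High effort* costs $c_H\le c_{\max}$ and returns a label with distribution $g(\omega)$.
- Each of finitely many *shortcuts* $e$ costs $c_e\in[0,c_H)$ and returns a finite-valued signal whose distribution depends arbitrarily on $\omega$. At least one shortcut is free. A bundle of cheap signals counts as one shortcut.

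Let $\mathcal K$ be the convex hull of the label distributions obtainable from shortcuts, and put
$$\kappa=\min_z\min_{k\in\mathcal K}\mathbb E\big[\,|g(\omega)-k(\omega)|^2\,\big|\,z\big],\qquad \bar c=\mathbb Ec_H,\qquad d=\min_e\mathbb E[c_H-c_e].$$
We assume $\kappa>0$. Otherwise, for some $z$, shortcuts reproduce the High signal more cheaply, and no mechanism can induce High effort on those tasks.

**Theorem 5.** In the shortcut model, let $B>\bar c\,c_{\max}^2/(\kappa d^2)$.

(a) The base game of (`CP_Label`) has a symmetric equilibrium in which every regular worker strictly prefers to exert High effort and report truthfully. Its welfare is $N\theta\bar c$, and the expected payment per worker is at most $(1+\theta)\bar c$.

(b) Every equilibrium of every extension has $W\le N\theta\bar c$. Equality holds only if regular workers exert High effort almost surely.

The proof is in Appendix B. The payment bound does not involve $B$, so the requester can set $B$ conservatively high.

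For example, take the model of Liu and Chen (2017), with accuracies $p_H>p_L\ge1/2$, positive effort costs and equally likely answers. There $\kappa=2(p_H-p_L)^2$ and $d=\bar c$, so it suffices that $B>c_{\max}^2/\big(2\bar c\,(p_H-p_L)^2\big)$. The cost distribution need not be concave. Adding free signals that are independent of the answer leaves this threshold unchanged.

**Other equilibria.** Uninformative equilibria still exist, with welfare zero. Flipping all labels on tasks with a given feature $z$ ties with honesty, since it saves no effort and changes no agreement. Section 5 breaks such ties in favor of accuracy.

### 4.4 Performance of (`CP_Label`)

We return to a general environment, where workers may combine sources adaptively and $L$ is any finite set. Let
$$C^*=\sup\{c:\ (m,c)\text{ is optimal for some verified contract}\}.$$
This is the most effort that a requester could induce if she knew the environment, observed $\omega$ and had an unlimited budget.

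**Theorem 6.** For every environment and every $B>1$, the base game of (`CP_Label`) has a symmetric equilibrium whose regular cost $c_1$ satisfies
$$c_1\ \ge\ c-\frac{\|Y\|^2+4\sqrt{c_{\max}}}{\ln B} \tag{5}$$
for every verified contract $Y$ and every plan $(m,c)$ optimal for $Y$. Hence $c_1\to C^*$ as $B\to\infty$. In a finite environment, for all sufficiently large $B$, we have $c_1=C^*$ and this equilibrium maximizes welfare in the base game.

The proof, in Appendix C, obtains the equilibrium by maximizing a potential over contracts. At large $B$ the potential behaves like $\frac12\ln B$ times the induced cost. By Theorem 3, any equilibrium of any extension with at least the same welfare has average regular cost at least $c_1$.

## 5 Beyond maximal effort

Maximal effort need not be efficient, and a positive margin also rewards costly work that is irrelevant to the requester. To distinguish the two she needs some evidence of value. We show that arbitrarily little is enough.

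Let $v:\Omega\to[0,1]^L$ be her value for a label, such as its correctness. Write $v_j$ for the value of worker $j$'s label. Her utility per label is
$$\mathcal U=\frac1N\sum_j\mathbb E[v_j-P_j].$$
The first-best surplus is $\mathrm{OPT}=\Phi(v)$. She would obtain it if she could dictate a plan and pay only its cost.

After all reports are in, she makes a *spot check* with probability $\delta\in(0,1)$, which reveals $v(\omega)$. Let $\chi$ indicate this event, and add to each score $S_i$ the term
$$\frac{\chi}{\bar w(N-1)}\sum_{j\ne i}v_j. \tag{6}$$
Payments remain bounded independently of $\delta$. The equilibria of the base game do not change, because there worker $i$ cannot affect (6).

**Lemma 7.** With the term (6), every equilibrium of every extension satisfies
$$\Big|W-\theta\sum_i\hat C_i-\delta\sum_j\mathbb Ev_j\Big|\le\delta N\varepsilon,\qquad \varepsilon=\frac{2}{\sqrt{\rho(N-1)}}.$$
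If workers do not communicate after learning their stakes, this holds with $\varepsilon=0$.

*Proof.* The new score still does not contain $u_i$, so (2) holds. By (1),
$$\sum_iw(u_i)S_i=\chi\sum_j\hat w_jv_j,\qquad\text{where }\hat w_j=\frac{\sum_{i\ne j}w(u_i)}{\bar w(N-1)}.$$
Since $\mathbb E\hat w_j=1$, the error is $\delta\sum_j\operatorname{Cov}(\hat w_j,v_j)$. Without communication, $\hat w_j$ and $v_j$ are independent. In general, $|w|\le2/\rho$ for controls and $|w|\le2$ for regular workers, so $\mathbb Ew^2\le6/\rho$. Also $\bar w\ge3/4$ and $\operatorname{Var}v_j\le1/4$. Cauchy–Schwarz gives $|\operatorname{Cov}(\hat w_j,v_j)|\le\varepsilon$. ∎

**Corollary 8.** In the setting of Theorem 5, add (6) for any $\delta>0$. Every equilibrium of every extension with at least the honest welfare has average label value at least that of the honest equilibrium, minus $\varepsilon$.

*Proof.* The honest equilibrium has the largest possible $\sum_i\hat C_i$ and has no error in Lemma 7. Subtract the two expressions for welfare. ∎

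Now set $\theta=-\delta$. By Lemma 7, welfare is then essentially $\delta$ times value minus cost, *whatever the base score*. The workers and the requester rank equilibria in nearly the same way, so she can let the workers choose the base score. Asking informed agents for a consensus is an idea from implementation theory (Maskin 1999).

> **Mechanism 3** (`CP_Delegate`)
>
> Run (`Cost_Plus`) with $\theta=-\delta$, the term (6), and the following reports.
>
> 1. Independently of everything else, assign each worker a *track* $t_i$. It is $0$ with probability $1-\rho$ and otherwise uniform on $\{1,\dots,D\}$. He is told his track, and it is recorded with his report.
> 2. Each worker reports a label $l_i$ and a table $\xi_i:(\{0,\dots,D\}\times L)^2\to[-B,B]$.
> 3. Use the base score
> $$b_{ik}=\frac{\mathbf 1(u_k=1)}{1-\rho}\big[\xi_k(t_i,l_i;t_k,l_k)-\mathbf 1(\xi_i\ne\xi_k)\big].$$

Tracks are chance moves independent of the stakes, so the preceding analysis applies.

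**Theorem 9.** Fix an environment, a value $v$, a control rate $\rho$, and $D\ge|\Omega|$. There is a number $B_0$, independent of $N$ and $\delta$, such that the following holds for all $B\ge B_0$. The base game of (`CP_Delegate`) has an equilibrium with welfare at least
$$W_0=\delta N\big(\mathrm{OPT}-(2+c_{\max})\rho\big).$$
Every equilibrium of every extension with $W\ge W_0$ gives the requester
$$\mathcal U\ \ge\ \mathrm{OPT}-\delta-(2+c_{\max})\rho-\varepsilon,$$
with $\varepsilon$ as in Lemma 7.

The proof is in Appendix D. For comparison, rewards in $[-B,B]$ based only on spot checks cannot induce an expected cost above $2\delta B$, which vanishes with $\delta$.

## 6 Conclusion

Private random prices make the cost of effort measurable in every equilibrium, and an antisymmetric payment rule reimburses that cost without creating a reward for collusion. As a result, honest effort can be the workers' best equilibrium despite unknown cheap signals. Verification is unnecessary for maximal effort, and very little of it is needed for efficient effort.

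Our effort and surplus guarantees concern the equilibria that workers prefer, and we do not claim uniqueness. Payments can have large variance, and Theorem 9 needs reports beyond labels. Two questions remain open: the best achievable expenditure under limited liability, and whether the first best can be approached with labels alone.

## References

Babaioff, M.; Kleinberg, R.; and Slivkins, A. 2010. Truthful mechanisms with implicit payment computation. In *ACM EC*.

Caplin, A.; Csaba, D.; Leahy, J.; and Nov, O. 2020. Rational inattention, competitive supply, and psychometrics. *Quarterly Journal of Economics* 135(3).

Dasgupta, A., and Ghosh, A. 2013. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*.

d'Aspremont, C., and Gérard-Varet, L.-A. 1979. Incentives and incomplete information. *Journal of Public Economics* 11(1).

Forges, F. 1986. An approach to communication equilibria. *Econometrica* 54(6).

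Gao, X. A.; Wright, J. R.; and Leyton-Brown, K. 2016. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042.

Han, Q.; Simchi-Levi, D.; Tan, R.; and Zhao, Z. 2025. Multi-agent adaptive mechanism design. arXiv:2512.21794.

Ichihashi, S.; Li, F.; and Zou, D. 2026. Monitoring hierarchies in knowledge production. arXiv:2609.10499.

Kong, Y., and Schoenebeck, G. 2018. Eliciting expertise without verification. In *ACM EC*.

Liu, Y., and Chen, Y. 2017. Sequential peer prediction: Learning to elicit effort using posted prices. In *AAAI*.

Maskin, E. 1999. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66(1).

Milgrom, P., and Segal, I. 2002. Envelope theorems for arbitrary choice sets. *Econometrica* 70(2).

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* 51(9).

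Myerson, R. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1).

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science* 306.

Rahman, D. 2012. But who will monitor the monitor? *American Economic Review* 102(6).

Shapiro, A.; Dentcheva, D.; and Ruszczyński, A. 2009. *Lectures on Stochastic Programming*. SIAM.

Shleifer, A. 1985. A theory of yardstick competition. *RAND Journal of Economics* 16(3).

Shnayder, V.; Agarwal, A.; Frongillo, R.; and Parkes, D. C. 2016. Informed truthfulness in multi-task peer prediction. In *ACM EC*.

Witkowski, J.; Bachrach, Y.; Key, P.; and Parkes, D. C. 2013. Dwelling on the negative: Incentivizing effort in peer prediction. In *HCOMP*.

Yu, F.-Y., and Zhang, Y. 2026. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719.

Zhang, Y.; Pang, J.; Zhu, Z.; and Liu, Y. 2025. Evaluating LLM-contaminated crowdsourcing data without ground truth. arXiv:2506.06991.

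# Appendix

## A The response of the controls

We use a standard interchange theorem (Shapiro, Dentcheva, and Ruszczyński 2009, Chapter 7). Suppose $\phi_u(X)$ is finite and convex in $X\in\mathbb R^n$, and integrable in $u$ for each $X$. Then every subgradient of $\int_0^1\phi_u\,du$ at $X$ equals $\int_0^1m_u\,du$ for a measurable selection with $m_u\in\partial\phi_u(X)$ almost everywhere.

Define
$$G(X)=\frac{\|X\|^2}{2B}+\int_0^1\frac{\Phi(uX)}{u}\,du .$$

**Lemma 10.** For every $g:\Omega\to\mathbb R^L$, the function $G-\langle g,\cdot\rangle$ has a unique minimizer $X$. There is a measurable family $(m_u,c_u)$, optimal for $uX$ for almost every $u\in(0,1)$, such that
$$X=B\Big(g-\int_0^1m_u\,du\Big),\qquad \|X\|^2=B\big(\langle g,X\rangle-\Phi(X)\big).$$

*Proof.* Let
$$\phi_u(X)=\Phi(uX)/u=\max_{(m,c)\in\mathcal A}\ \langle m,X\rangle-c/u .$$
This function is convex and 1-Lipschitz in $X$, vanishes at $X=0$, and is continuous in $u>0$. So $G$ is finite and strongly convex, and the minimizer exists and is unique.

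At the minimizer, $g-X/B$ is a subgradient of $\int_0^1\phi_u\,du$. Since $\mathcal A$ is compact and convex, $\partial\phi_u(X)$ consists of the first components of the plans optimal for $uX$. The interchange theorem gives the first identity, and $c_u=u\langle m_u,X\rangle-\Phi(uX)$ is measurable.

For the second identity, take the inner product of the first with $X$. Lemma 2(a) gives $\int_0^1\langle m_u,X\rangle\,du=\Phi(X)$. ∎

## B Proof of Theorem 5

**Part (a).** Everyone observes $z$, so we can construct the equilibrium separately for each of its values. Fix $z$, and take inner products conditional on it.

Let $\mathcal A'$ be the set of plans that report truthfully whenever they use High effort. It is compact and convex, being the expectation over costs of a uniformly bounded random polytope, and it contains a free plan. Apply Lemma 10 to $\mathcal A'$ and the High label distribution $g$, obtaining $X$ and $(m_u,c_u)$. Since $(g,\bar c)\in\mathcal A'$, the second identity gives
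$$\|X\|^2\le B\bar c. \tag{7}$$

Let $h=\max_{k\in\mathcal K}\langle k,X\rangle$. This maximum is attained by a single shortcut $e$ with some reporting rule. Put $\Delta=\langle g,X\rangle-h$. We claim that $\Delta>c_{\max}$.

Suppose instead that $\Delta\le c_{\max}$. At stake $u$, truthful High effort is strictly worse than shortcut $e$ whenever $c_H-c_e>uc_{\max}$. So a plan in $\mathcal A'$ that is optimal for $uX$ uses a shortcut with probability
$$\beta_u\ge\Pr[c_H-c_e>uc_{\max}].$$
Given $z$, the choice of source is independent of $\omega$. Therefore $g-m_u=\beta_u(g-k_u)$ for some $k_u\in\mathcal K$.

Let $\nu$ be the unit vector pointing to $g$ from its nearest point in $\mathcal K$. By convexity, $\langle g-k,\nu\rangle\ge\sqrt\kappa$ for all $k\in\mathcal K$. Hence
$$\|X\|\ge\langle X,\nu\rangle=B\int_0^1\langle g-m_u,\nu\rangle\,du\ge B\sqrt\kappa\int_0^1\Pr[c_H-c_e>uc_{\max}]\,du\ge\frac{B\sqrt\kappa\,d}{c_{\max}}.$$
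Together with (7), this gives $B\le\bar c\,c_{\max}^2/(\kappa d^2)$, a contradiction. The claim follows.

Next consider untruthful uses of High effort. A constant report lies in $\mathcal K$, so it scores at most $h$. The flipped report $g^-$ satisfies $(g+g^-)/2\in\mathcal K$, because this average is a fair coin. Thus
$$\langle g^-,X\rangle\le2h-\langle g,X\rangle<h.$$
Each untruthful pure use of High effort scores no more than shortcut $e$ and costs more. So the plans $(m_u,c_u)$ are optimal among all plans, not only within $\mathcal A'$.

At stake $1$, truthful High effort beats every other pure choice by at least $\Delta-c_{\max}>0$. Setting $m_1=g$, Lemma 10 shows that (4) holds, so we have an equilibrium. In it $\hat C_i=\bar c$, and Theorem 3 gives the welfare and the payment bound.

**Part (b).** In any extension, $C_i$ is at most worker $i$'s own cost $c_H$, which is independent of $u_i$. The inequality is strict unless he uses High effort. Thus $\hat C_i\le\bar c$, with equality only if he almost surely uses High effort when regular. Theorem 3 completes the proof. ∎

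## C Proof of Theorem 6

**Existence.** Let $\Psi=\Phi-G$. It is continuous and satisfies $\Psi(Z)\le2\|Z\|-\|Z\|^2/(2B)$, so it has a maximizer $X$. Let $(m_1,c_1)$ be a costliest plan among those optimal for $X$. For every $Z$,
$$G(Z)-G(X)\ \ge\ \Phi(Z)-\Phi(X)\ \ge\ \langle m_1,Z-X\rangle .$$
So $X$ minimizes $G-\langle m_1,\cdot\rangle$. Lemma 10 with $g=m_1$ supplies optimal plans for the controls that satisfy (4). This is an equilibrium, and the same lemma gives
$$\|X\|^2=Bc_1\le Bc_{\max}. \tag{8}$$

**A formula for the potential.** For a contract $Z$, let $\gamma_Z(t)$ be the cost of a plan optimal for $tZ$. It is nondecreasing in $t$ by Lemma 2(b). Comparison with a free plan gives $\gamma_Z(t)\le2t\|Z\|$.

The map $t\mapsto\Phi(tZ)/t$ is locally Lipschitz on $(0,1]$. By Lemma 2(a), its derivative is $\gamma_Z(t)/t^2$ almost everywhere. Therefore
$$\Psi(Z)+\frac{\|Z\|^2}{2B}=\int_0^1\Big(\Phi(Z)-\frac{\Phi(uZ)}u\Big)du=\int_0^1\!\!\int_u^1\frac{\gamma_Z(t)}{t^2}\,dt\,du=\int_0^1\frac{\gamma_Z(t)}t\,dt. \tag{9}$$

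**Comparison.** Apply (9) to $X$ and split the integral at $B^{-1/2}$. Use $\gamma_X(t)\le2t\|X\|$ below that point and $\gamma_X(t)\le c_1$ above it. With (8), this yields
$$\Psi(X)\le\frac{2\|X\|}{\sqrt B}+\frac{c_1}2\ln B\le2\sqrt{c_{\max}}+\frac{c_1}2\ln B .$$
Now let $(m,c)$ be optimal for $Y$, and take $Z=\sqrt B\,Y$. By Lemma 2(b), $\gamma_Z(t)\ge c$ for $t>B^{-1/2}$. So (9) gives
$$\Psi(Z)\ge\frac c2\ln B-\frac{\|Y\|^2}2 .$$
Since $\Psi(X)\ge\Psi(Z)$, we obtain (5). As $c_1\le C^*$ by definition, $c_1\to C^*$.

**Finite environments.** The plans optimal for $X$ form a face of the polytope $\mathcal A$. The largest cost on that face is the cost of a vertex. So $c_1$ takes only finitely many values as $B$ varies, and convergence forces $c_1=C^*$ for all large $B$.

Finally, by (3), a regular worker in any equilibrium of the base game follows a plan that is optimal for some verified contract. Hence $\hat C_i\le C^*$, and $W\le N\theta C^*$ by Theorem 3. ∎

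## D Proof of Theorem 9

**Simulating verified contracts.** Let $\mathcal E\subseteq\mathcal A$ be the set of plans that are optimal for some verified contract. Let $\mathcal V\subseteq\mathbb R^\Omega$ be the span of the functions $\omega\mapsto m(\omega)_l$, over $(m,c)\in\mathcal E$ and $l\in L$.

Since $\dim\mathcal V\le D$, there are plans $(m^t,c^t)\in\mathcal E$, $t=1,\dots,D$, whose coordinate functions span $\mathcal V$. Let $Y^t$ be a contract for which plan $t$ is optimal. Also put $Y^0=v$, and let $(m^0,c^0)$ be optimal for $v$.

Let $X^t$ be obtained by projecting each coordinate of $Y^t$ orthogonally onto $\mathcal V$, in the inner product given by the prior. Then $\langle m,X^t\rangle=\langle m,Y^t\rangle$ for every plan in $\mathcal E$. The maxima defining $\Phi(X^t)$ and $\Phi(Y^t)$ are both attained in $\mathcal E$. So $(m^t,c^t)$ is optimal for $X^t$ as well.

Let $p_t>0$ be the probability of track $t$. By the spanning property, there is a table $\xi$ such that, for all $t$, $l$ and $\omega$,
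$$\sum_{t',l'}p_{t'}\,m^{t'}(\omega)_{l'}\ \xi(t,l;t',l')=X^t(\omega)_l. \tag{10}$$
Let $B_0=\max|\xi|$. It does not depend on $N$ or $\delta$.

**The equilibrium.** Let every worker name the table $\xi$. On track $t$, let a regular worker follow $(m^t,c^t)$, and let a control follow a measurably chosen plan optimal for $uX^t$.

By (3) and (10), a worker on track $t$ faces the contract $X^t$, scaled by his stake, up to a constant. Naming another table only incurs the mismatch penalty. So this profile is an equilibrium of the base game.

Since values lie in $[0,1]$, in this equilibrium
$$\mathbb Ev_j\ge(1-\rho)^2\langle m^0,v\rangle\ge\langle m^0,v\rangle-2\rho,\qquad \hat C_j\le c^0+\rho c_{\max}.$$
Lemma 7, with $\theta=-\delta$ and $\varepsilon=0$, gives $W\ge W_0$.

**The requester's utility.** Consider any equilibrium of any extension with $W\ge W_0$. Lemma 7 gives
$$\sum_j(\mathbb Ev_j-\hat C_j)\ge W/\delta-N\varepsilon .$$
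By Lemma 2(b), $\sum_j\mathbb EP_j=W+\sum_j\mathbb EC_j\le W+\sum_j\hat C_j$. Therefore
$$\mathcal U\ \ge\ (1-\delta)\frac{W}{\delta N}-\varepsilon\ \ge\ (1-\delta)\big(\mathrm{OPT}-(2+c_{\max})\rho\big)-\varepsilon .$$
Since $\mathrm{OPT}\le1$, the right side is at least $\mathrm{OPT}-\delta-(2+c_{\max})\rho-\varepsilon$. ∎
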